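# The Resonance Band of Sparse Autoencoders: A Sharp Frequency Threshold for Bias Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Xiong, Wang and Yang proposed that a sparse autoencoder (SAE) neuron with target activation frequency $p$ "resonates" with features whose frequency $f$ lies in a band below $p$. They read this band off a theorem in which all features are about equally frequent. We ask what the band is when they are not. For the algorithm they analyze, and for Gaussian features that occur independently with a general spectrum of frequencies, we find an explicit frequency floor $f_\star(p)$. Features above the floor are recovered from random initialization at polynomial width. Features below it have no stable fixed point polynomially close to them, at any width.

For $n$ equally frequent features in dimension $d$ with sparsity $s$, the upper edge of the band is $(d/n)^{(s+1)/2s}$ whenever $d\le n^{(s-1)/(s+1)}$. This is polynomially above the known guarantee. In the tail of Zipf's law the upper edge is $f$ itself, and the band collapses.

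> **TL;DR**
>
> 1. One formula gives the **rarest feature a neuron can learn**, with matching positive and negative results up to $n^{o(1)}$.
> 2. On balanced data, the band is **wider** than previously proved.
> 3. On Zipf data, recovery can **fail throughout the proposed band**.
> 4. The analysis holds for **all time**, because the reachable iterates form a set of small Gaussian width.

## 1 Introduction

Sparse autoencoders are used to split the activations of a language model into interpretable features. Chen et al. (2025) train them by *bias adaptation*, which tunes each bias so that the neuron fires at a target activation frequency (TAF) $p$. Their grouped version gives different TAFs to different neurons, in order to catch both common and rare features.

The case for grouping rests on a *resonance rule*. Suppose each input mixes $s$ features with equal coefficients in dimension $d$. The rule says that a feature of frequency $f$ is learned when

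$$f\ll p\ll\min\{f^{(s+1)/2s},\ df\}.\tag{1.1}$$

Their theorem proves this when all $n$ features have frequency about $1/n$, and (1.1) is obtained by renaming $1/n$ as $f$. But $1/n$ plays two roles in that theorem. It is the frequency of the target, and also the frequency of every feature that interferes with the target. Grouping is meant for data in which these differ. This leads to two questions.

1. For a given spectrum of feature frequencies, which features can a neuron with TAF $p$ learn?
2. Is there an edge beyond which no amount of width helps?

We answer both with a single floor $f_\star(p)$, which depends on the whole spectrum. For example, take $s=3$, $d=n^{1/3}$ and a feature of frequency about $1/n$. Rule (1.1) puts the upper edge at $p=n^{-2/3}$. The true edge is $n^{-4/9}$ if the other features are equally frequent, and $n^{-1}$ if they follow the Zipf law of Section 3.3.

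| Spectrum | Upper edge from (1.1) | Sharp upper edge |
|---|---|---|
| Balanced, $d\le n^{(s-1)/(s+1)}$ | $\min\{n^{-(s+1)/2s},\ d/n\}$ | $(d/n)^{(s+1)/2s}$ |
| Zipf tail | $\min\{f^{(s+1)/2s},\ df\}$ | $f$ |

*Table 1: The largest TAF at which a feature is recovered, up to $n^{o(1)}$. The second row refutes the extrapolated rule. It does not conflict with the theorem of Chen et al.*

### 1.1 Related Works

**Bias adaptation.** The closest work is Chen et al. (2025), whose conference version names the phenomenon *neuron resonance*. We use their data model, their Modified BA algorithm, and their device of finding a well-initialized neuron in a wide layer. They track a constant number of large steps by Gaussian conditioning, require balanced frequencies, and prove no converse. Their theorem allows unequal coefficients, which ours does not.

**Autoencoders and dictionary learning.** Arora et al. (2015) and Nguyen, Wong and Hegde (2018) prove convergence from a warm start for features of comparable frequency. Peng, Kleinberg and Garg (2026) allow general frequencies and show that near-optimal dictionaries contain the most prevalent features. Their result concerns near-minimizers of the loss, and has no TAF or training dynamics.

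**Related techniques.** Comparing signal with cross-talk is classical for associative memories (Amit, Gutfreund and Sompolinsky, 1985). Lucibello and Mézard (2024) study cross-talk that can be dominated by a few extreme patterns. Wu and Zhou (2023) show that a large radial gradient slows overcomplete tensor power iteration, and the same effect occurs here. Our proof uses the leave-one-out principle, as in Chen, Chi, Fan and Ma (2019), but applies it to a set of possible iterates.

**Notation.** The symbols $c,C$ denote positive constants, and $L$ denotes a factor $(\log n)^C$. All may change from line to line, and $n$ is sufficiently large. "W.o.p." means with probability $1-n^{-\omega(1)}$. We write $\Phi$ for the Gaussian upper tail and $x_+=\max\{x,0\}$.

## 2 Preliminaries

**A model with unequal frequencies.** Fix an integer $s\ge3$ and $\delta\in(0,1)$, and let $d=\lceil n^\delta\rceil$. The data matrix is $X=HV$, where the rows $v_1,\dots,v_n$ of $V$ are independent $\mathcal N(0,I_d)$ vectors. Write $\bar v_i=v_i/\|v_i\|$.

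Let $\mu(S)$ be the fraction of rows of $H$ with support $S$. Feature $i$ has frequency $f_i=\mu\{S:S\ni i\}$. The *spectrum* is a probability vector $\pi_1\ge\dots\ge\pi_n\ge n^{-C_0}$. For constants $c_0,C_0>0$ we assume:

- **(H1) Equal coefficients.** Each row of $H$ has $s$ nonzero entries, all equal to $s^{-1/2}$. The data points are thus $x_S=s^{-1/2}\sum_{j\in S}v_j$.
- **(H2) Independent occurrence.** $C_0^{-1}\le\mu(S)/\prod_{j\in S}\pi_j\le C_0$ for every $s$-set $S$.
- **(H3) Low co-occurrence.** $\pi_1\le n^{-c_0}d^{-1/2}$.

The negative results also use:

- **(H4) Long tail.** $\pi_{\lceil n/2\rceil}\ge n^{-1-o(1)}$.

Condition (H2) holds w.o.p. for a large enough polynomial number of rows, each made of $s$ independent draws from $\pi$ conditioned to be distinct. Under (H2) and (H3), $f_i=\Theta(\pi_i)$ and $\mu\{S\ni i,j\}\le Cf_i\pi_j$.

**Modified Bias Adaptation.** Fix $\beta>0$. The bias is $-\tau$, where $\tau=\sqrt{2\beta\log n}$, and the TAF is $p=\Phi(\tau)=n^{-\beta+o(1)}$. The activation $\phi$ is a smoothed ReLU. It is convex and $C^3$, equals $x_+$ for $|x|\ge1/\log n$, and satisfies $|\phi''|,|\phi'''|\le L$.

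As the output scale of the SAE tends to zero, its $M$ neurons decouple. Each starts from an independent uniform unit vector and follows

$$w_{t+1}=\frac{w_t+\eta\nabla F(w_t)}{\|w_t+\eta\nabla F(w_t)\|},\qquad F(w)=\sum_S\mu(S)G(\langle x_S,w\rangle),\qquad G(x)=x\,\phi(x-\tau).\tag{2.1}$$

This is the Modified BA algorithm of Chen et al. (2025), with the gradient averaged over the data.

**Fixed points.** For orthonormal $w,e$, put

$$\lambda(w)=\langle w,\nabla F(w)\rangle,\qquad \operatorname{grad}F=\nabla F-\lambda w,\qquad \operatorname{Hess}F[e]=e^\top\nabla^2F\,e-\lambda.$$

The function $F$ is convex, and $\lambda\ge0$. The fixed points of (2.1) are the zeros of $\operatorname{grad}F$. At a fixed point the Jacobian is the positive semidefinite operator $I+\eta\operatorname{Hess}F/(1+\eta\lambda)$. We therefore call the point *stable* if $\operatorname{Hess}F\preceq0$, and *attracting* if $\operatorname{Hess}F\prec0$.

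**Recovery.** A detector for feature $i$ should point along $v_i$, and should respond to the other features as $\bar v_i$ does. We measure both with the norm

$$|e|_i=\|e\|+\max_{j\ne i}|\langle v_j,e\rangle|.$$

Feature $i$ is *recovered to accuracy $r$* if some neuron converges to an attracting fixed point $w$ with $|w-\bar v_i|_i\le r$.

## 3 Dynamics Analysis: A Sharp Frequency Floor

### 3.1 Main Theorem on the Frequency Floor

If a feature has overlap $x$ with a neuron, then the neuron fires on roughly a fraction

$$\Psi(x)=\exp\Bigl(-\frac{(\sqrt s\,\tau-x)_+^2}{2(s-1)}\Bigr)$$

of that feature's occurrences. Among the $j$ most frequent features, about $k$ have overlap at least $\sqrt{2\log(j/k)}$ with a given direction. This motivates the definitions

$$\psi=\max_{j\le n}\pi_j\Psi\bigl(\sqrt{2\log j}\bigr),\qquad \sigma=\max_{1\le k\le j\le n}\sqrt k\,\pi_j\Psi\bigl(\sqrt{2\log(j/k)}\bigr),$$

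$$\boxed{f_\star=\max\{\psi,\ \sigma/\sqrt d\}.}$$

The term $\psi$ measures *capture* by one competing feature. The term $\sigma/\sqrt d$ measures the *collective noise* of all of them.

**Theorem 3.1.** *Assume (H1)–(H3) and fix $\varepsilon>0$. There is $c>0$ such that, for each feature $i$, the following hold with probability at least $1-n^{-c}$.*

*(a) Suppose $f_i\ge n^\varepsilon f_\star$, $M\ge n^\varepsilon p^{-s}$ and $0<\eta\le1/(f_id\log n)$. Then feature $i$ is recovered to accuracy $n^{-c}$. This accuracy is reached within $L(1+\eta^{-1})/(f_id)$ iterations.*

*(b) Suppose $f_i\le n^{-\varepsilon}f_\star$, $\beta\le1$ and (H4) holds. Then no stable fixed point satisfies $|w-\bar v_i|_i\le n^{-\varepsilon}$.*

See Appendices C and D for the proof. The single choice $\eta=1/d$ works for all features. Part (b) holds for every width, learning rate and initialization. Since $\varepsilon$ may be decreased, it excludes every accuracy $n^{-\Omega(1)}$.

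In the two cases of Table 1, the converse also holds for Euclidean distance, and hence for cosine similarity. Let $\hat p(w)$ be the fraction of the data on which neuron $w$ has nonzero output.

**Theorem 3.2.** *Assume (H1)–(H4) and $\beta\le1$. Fix $\varepsilon>0$ and a feature $i$. The following hold with probability at least $1-n^{-c}$.*

*(a) If $f_\star\ge n^\varepsilon\pi_1$, then no fixed point satisfies $\|w-\bar v_i\|\le n^{-\varepsilon}$.*

*(b) Let $\pi_j\propto1/(j+n^\gamma)$ for a constant $\gamma$ with $\delta/2<\gamma\le\beta/s$. If $n^\varepsilon f_i\le p\le n^{-\varepsilon}df_i$, then no stable fixed point satisfies both $\|w-\bar v_i\|\le n^{-\varepsilon}$ and $\hat p(w)\le n^{\varepsilon/8}p$.*

The last condition only asks that the neuron not exceed its TAF by a polynomial factor.

### 3.2 Balanced Features: A Wider Band

Suppose $\pi_1\le n^{-1+o(1)}$, (H4) holds and $\beta\le1$. Then

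$$f_\star=n^{-1+o(1)}\max\Bigl\{n^{-(\sqrt{s\beta}-1)_+^2/(s-1)},\ \sqrt{n/d}\;p^{s/(s+1)}\Bigr\}.\tag{3.1}$$

Put $\beta_c=(1-\delta)(s+1)/(2s)$, which corresponds to $p=(d/n)^{(s+1)/2s}$.

**Corollary 3.3.** *Assume (H1) and $f_j=n^{-1+o(1)}$ uniformly in $j$. Let $M\ge n^\varepsilon p^{-s}$ and $0<\eta\le1/d$.*

*(a) Assume (H2). If $\beta>\max\{\beta_c,1/s\}$, each feature is recovered to accuracy $n^{-c}$ with probability at least $1-n^{-c}$. If $\beta<\beta_c$, the conclusion of Theorem 3.2(a) holds for every $\varepsilon>0$.*

*(b) In place of (H2), assume only $\mu\{S\ni i,j\}\le f_i/\sqrt n$ for $i\ne j$. If $\beta>\max\{\beta_c,2/s\}$, then with probability at least $1-n^{-c}$ all features are recovered to accuracy $n^{-c}$ simultaneously.*

Chen et al. require $\beta$ to be at least $\max\{1-\delta,\ (s+1)/2s,\ 2/s\}$. Under their co-occurrence assumption, part (b) replaces the first two terms by their product. Part (a) shows that the product is optimal. We have $\beta_c\ge1/s$ exactly when $\delta\le(s-1)/(s+1)$, which gives the first row of Table 1.

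Formula (3.1) also covers a few rare features in a balanced background. For $s=3$, $d=\sqrt n$ and $p=1/n$, rule (1.1) promises recovery down to frequency $n^{-3/2}$. The true floor is $n^{-(3-\sqrt3)}\approx n^{-1.27}$, and it is set by capture.

### 3.3 Zipf Features: The Band Collapses

**Corollary 3.4.** *Every spectrum has $f_\star\le n^{o(1)}p$. If $\pi_j\propto1/(j+n^\gamma)$ with $\delta/2<\gamma\le\beta/s$ and $\beta\le1$, then $f_\star=n^{o(1)}p$.*

The shift $n^\gamma$ caps the largest frequencies so that (H3) holds. The example in the introduction has $\gamma=1/5$. Formula (3.1) and both corollaries are proved in Appendix E.

Zipf's law is thus a worst-case spectrum. A feature in its tail is learned when $p\ll f$, and is not learned when $p\gg f$.

The dynamics impose no lower edge on $p$. However, a neuron that has recovered a feature fires on all its occurrences, so it can meet its TAF only if $p\ge f$. Under Zipf's law the two constraints leave only $p=fn^{o(1)}$.

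> **Take-away.** The width of the resonance band depends on the other features. It is polynomially wide on balanced data and subpolynomially narrow in a Zipf tail. This supports using a finely spaced grid of TAFs.

## 4 Proof Overview

Fix the target $i$. Split $F=F_1+F_0$, where $F_1$ collects the supports containing $i$. The *background* $F_0$ does not depend on $v_i$.

### 4.1 The Large Part of the Background Is Radial

On balanced data, $\nabla F_0$ has size about $p$, while $\nabla F_1$ has size at most about $df_i$. Comparing them suggests the ceiling $p\ll df_i$ in (1.1).

However, the large part of $\nabla F_0$ points along $w$, so it only rescales the step. By Gaussian integration by parts, it also cancels the mean of $\nabla^2F_0$ in the spherical Hessian. What remains has size $d\psi+\sqrt d\,\sigma\asymp df_\star$. This is the quantity that competes with $df_i$ (Appendices A and B).

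### 4.2 The Reachable Set Is Thin

These bounds apply only while every overlap $\langle v_j,w_t\rangle$ stays under control. Euclidean error bounds lose a factor $\sqrt d$ here.

We remove feature $j$ and consider all points that the remaining background could generate, under every possible motion toward the target. Convex hulls preserve Gaussian width, and Lipschitz maps multiply it by at most their constant. This set therefore has polylogarithmic width, however many steps are taken. The independent vector $v_j$ is almost orthogonal to all of it (Appendix C).

### 4.3 Two Ways to Fail

If collective noise dominates, the background gradient near $\bar v_i$ is too large for the signal to cancel. If capture dominates, one competing feature gives a direction of positive curvature (Appendix D).

## 5 Conclusion and Future Work

**Conclusion.** For Modified BA, the features that a neuron can learn are those above an explicit frequency floor. The floor gives the sharp upper edge of the resonance band, and shows that this edge cannot be computed from the target's frequency alone.

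**Limitations and future work.** We use Gaussian features, equal coefficients, a fixed bias and a vanishing output scale. The converses concern polynomial accuracy, and for a general spectrum they use the norm $|\cdot|_i$. We do not decide the critical case $f_i=f_\star n^{o(1)}$, which includes balanced data with $\beta_c\le\beta\le1/s$. At a finite output scale, neurons remove learned features from one another's residuals. Whether this lowers the floor remains open.

## A Interference Estimates

For $y\in\mathbb R^n$ write $y_S=s^{-1/2}\sum_{j\in S}y_j$, so that $\langle x_S,w\rangle=(Vw)_S$. The function $G$ vanishes on $(-\infty,\tau-1]$, and $G'(x)=2x-\tau$ for $x\ge\tau+1$. Moreover,

$$0\le G'\le2x_+,\qquad 0\le G''\le L,\qquad G'+(1+|x|)G''+|G'''|\le L(x-\tau+2)_+.\tag{A.1}$$

For a family $\mathcal S$ of supports and levels $P,Q$, define

$$U^r_j(y)=\sum_{S\in\mathcal S,\ S\ni j}\mu(S)(y_S-\tau+r)_+,\qquad \mathcal G_r=\{y:\|U^r(y)\|_\infty\le P,\ \|U^r(y)\|\le Q\}.$$

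Each $\mathcal G_r$ is convex, and it grows when $r$ decreases or $\mathcal S$ shrinks. Also,

$$\max_{S\in\mathcal S}|y_S-y'_S|\le1\quad\Longrightarrow\quad U^r(y)\le U^{r+1}(y').\tag{A.2}$$

Let $y\sim\mathcal N(0,I_n)$ in this appendix. We will use that $\log\Psi$ is $O(\sqrt{\log n})$-Lipschitz on $[-\sqrt{\log n},\infty)$.

**Lemma A.1.** *Assume (H1)–(H3), fix $\theta>0$, and let $P=n^\theta\psi$ and $Q=n^\theta\sigma$. Then $\mathbb P(y\notin\mathcal G_4)\le n^{-c}$.*

*Proof.* Fix a small $\nu>0$ and put $x_j=\lfloor(y_j)_+\rfloor$. By Markov's inequality, with probability at least $1-Ln^{-\nu}$,

$$\#\{j\in[m,2m):x_j\ge x\}\le n^\nu me^{-x^2/2}\tag{A.3}$$

for all powers of two $m\le n$ and all integers $0\le x\le\lceil\log n\rceil$. In particular, every $x_j<\log n$. Since $\sum_mm\pi_m\le2$, we also get $\pi\{l:x_l\ge x\}\le2n^\nu e^{-x^2/2}$.

A support $S\ni j$ contributes at most $L\mu(S)$ to $U^4_j$. It contributes only if $\sum_{l\in S\setminus j}x_l\ge\sqrt s\tau-x_j-C$. Sum over the at most $L$ possible values of $(x_l)_{l\in S\setminus j}$, using (H2) and $\sum x_l^2\ge(\sum x_l)^2/(s-1)$. This gives

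$$U^4_j\le n^{s\nu}\pi_j\Psi(x_j).$$

Consider a nonempty class $\{j\in[m,2m):x_j=x\}$ and let $k=\lceil me^{-x^2/2}\rceil$. By (A.3), the class has at most $n^\nu k$ members, and $k\le2n^\nu me^{-x^2/2}$. Hence $x\le\sqrt{2\log(m/k)}+2\sqrt{\nu\log n}$, and each member satisfies

$$U_j^4\le n^{C\sqrt\nu}\pi_m\Psi\bigl(\sqrt{2\log(m/k)}\bigr)\le n^{C\sqrt\nu}\min\{\psi,\sigma/\sqrt k\}.$$

There are at most $L$ classes. Taking $\nu$ small proves the lemma. ∎

**Lemma A.2.** *Assume (H1)–(H4) and $\beta\le1$. Fix $\theta>0$, a feature $i$, and $k\le j$ with $(i,j)\ne(1,1)$. With probability at least $1-n^{-c}$, at least $k/4$ indices $l\ne i$ satisfy*

$$W_l(y):=\mu\{S:S\ni l,\ S\not\ni i,\ y_S\ge\tau+2\}\ge n^{-\theta}\pi_j\Psi\bigl(\sqrt{2\log(j/k)}\bigr).$$

*Proof.* Let $x_0=\sqrt{2\log(j/k)}$, $\Delta=\nu\sqrt{\log n}$ and $x=x_0-\Delta$, with $\nu>0$ small. The set $[j]\setminus\{i\}$ has at least $j/2$ elements. With probability $1-n^{-c}$, at least $k/4$ of them have $y_l\ge x$:

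- If $x_0\le\Delta/2$, each index fails with probability at most $e^{-\Delta^2/8}$, and Markov's inequality applies.
- Otherwise the expected count is at least $\frac j2\Phi(x_0-\Delta/2)\ge n^ck$, and Chernoff's bound applies.

Put $x'=\lceil(\sqrt s(\tau+2)-x)_+/(s-1)\rceil$. Since $s/(s-1)^2\le3/4$ and $\beta\le1$, we have $x'\le\sqrt{1.6\log n}$ for small $\nu$. So w.o.p. at least $n\Phi(x')/4\ge n^{0.1}$ indices up to $n/2$ have coordinate at least $x'$.

An index $l$ found above, together with any $s-1$ of these other than $i$ and $l$, forms a support counted by $W_l$. By (H2) and (H4),

$$W_l\ge n^{-o(1)}\pi_j\Phi(x')^{s-1}\ge n^{-C\nu}\pi_j\Psi(x_0).\qquad∎$$

## B Uniform Control of the Background

For a deterministic family $\mathcal S$, let $F_{\mathcal S}$ be the corresponding part of $F$. Put $B=\operatorname{grad}F_{\mathcal S}$ and $\Omega=\{w:\|w\|=1,\ Vw\in\mathcal G_3\}$.

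**Lemma B.1.** *Assume (H1), $P,Q\ge n^{-C}$, and that $\mathcal G_3$ has standard Gaussian measure at least $1/2$. The value $P=\infty$ is allowed. For a suitable $L$, let $\Lambda=L(\sqrt d\,Q+d\min\{P,\max_jf_j\})$. Then w.o.p., for all $w,w'\in\Omega$,*

$$\|B(w)\|\le\Lambda,\qquad\|B(w)-B(w')\|\le\Lambda\|w-w'\|,\qquad -L\sqrt d\,Q\preceq\operatorname{Hess}F_{\mathcal S}(w)\preceq\Lambda.$$

*Proof.* Let $u(y)$ and $D(y)\succeq0$ be the gradient and Hessian of $y\mapsto\sum_{S\in\mathcal S}\mu(S)G(y_S)$. Set

$$Z(y)=\operatorname{tr}D(y)-\langle y,u(y)\rangle=\sum_{S\in\mathcal S}\mu(S)\bigl(G''(y_S)-y_SG'(y_S)\bigr).$$

The matrix $D$ has nonnegative entries. By (A.1), its $j$-th row sum is at most $L\min\{U^2_j,f_j\}$. Therefore, on the convex set $\mathcal G^+=\{\|U^2\|_\infty\le3P,\ \|U^2\|\le3Q\}$,

$$\|u\|,\ \|\nabla Z\|,\ \|D\|_F\le LQ,\qquad\|D\|_{\rm op}\le L\min\{P,\max_jf_j\}.\tag{B.1}$$

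**Step 1: Cancellation.** Extend $Z|_{\mathcal G^+}$ to an $LQ$-Lipschitz function $\tilde Z$ on $\mathbb R^n$. Let $\chi(y)=(1-\operatorname{dist}(y,\mathcal G_3))_+$. This function is 1-Lipschitz, has mean at least $1/2$, and is supported in $\mathcal G^+$ by (A.2). Gaussian integration by parts gives

$$|\mathbb E\chi\tilde Z|=|\mathbb E\chi Z|=|\mathbb E\langle\nabla\chi,u\rangle|\le LQ.$$

Also $\mathbb E|\tilde Z-\mathbb E\tilde Z|\le LQ$, so $|\mathbb E\tilde Z|\le LQ$. Put $x=d\log^2n$. By Gaussian concentration, $|\tilde Z|\le L\sqrt d\,Q$ with probability at least $1-2e^{-x}$.

**Step 2: One pair of directions.** For fixed orthonormal $w,e$, the vectors $y=Vw$ and $z=Ve$ are independent standard Gaussians. We have

$$\langle e,B(w)\rangle=\langle z,u(y)\rangle,\qquad\operatorname{Hess}F_{\mathcal S}(w)[e]=\bigl(z^\top D(y)z-\operatorname{tr}D(y)\bigr)+Z(y).$$

Given $y$, Lemma 1 of Laurent and Massart (2000) states that, with probability at least $1-2e^{-x}$,

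$$-2\|D\|_F\sqrt x\le z^\top Dz-\operatorname{tr}D\le2\|D\|_F\sqrt x+2\|D\|_{\rm op}x.$$

Likewise $|\langle z,u\rangle|\le\|u\|\sqrt{2x}$ with probability at least $1-2e^{-x}$. By (B.1), except with probability $6e^{-x}$, either $Vw\notin\mathcal G^+$ or the claimed gradient and Hessian bounds hold in direction $e$.

**Step 3: All directions.** On the w.o.p. event $\|V\|_{\rm op}\le n$, all these quantities are $n^C$-Lipschitz in $(w,e)$. Take a union bound over a polynomially fine net of orthonormal pairs, which has size $e^{O(d\log n)}$. The gradient and Hessian bounds then hold at every unit $w$ with

$$\|U^2(Vw)\|_\infty\le2P,\qquad\|U^2(Vw)\|\le2Q.\tag{B.2}$$

**Step 4: The Lipschitz bound.** If $\|w-w'\|\ge1/\tau$, use the bound on $\|B\|$. Otherwise each point of the arc from $w$ to $w'$ is $a$ times a convex combination of $w$ and $w'$, with $1\le a\le1+1/\tau$. For such $a$ we have $U^2(ay)\le2U^3(y)$, so the arc satisfies (B.2).

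The derivative of $B$ in a unit tangent direction $e$ is $(\operatorname{Hess}F_{\mathcal S})e-\langle e,B\rangle w$. Integrate this along the arc and enlarge $L$. ∎

## C Recovery above the Floor: Proof of Theorem 3.1(a)

### C.1 The Reachable Set

Let $g\sim\mathcal N(0,I_d)$, and let $\omega(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$ denote Gaussian width.

**Lemma C.1.** *Let $\Omega,\Gamma\subset\mathbb R^d$ be bounded. Let $B:\Omega\to\mathbb R^d$ be $\Lambda$-Lipschitz with $\|B\|\le\Lambda$, and let $T\Lambda\le1/2$. Call a finite sequence $(w_t)$ in $\Omega$ admissible if, for every $t$,*

$$w_t\in\Gamma+T\operatorname{conv}\{0,B(w_0),\dots,B(w_{t-1})\}.$$

*Then w.o.p. every point of every admissible sequence satisfies $|\langle g,B(w)\rangle|\le\Lambda(2\omega(\Gamma)+2+\log n)$.*

*Proof.* We may assume that an admissible sequence exists. Let $\mathcal T_t$ be the set of points occurring at index at most $t$ in such a sequence. Put $\omega_t=\omega(\{0\}\cup B(\mathcal T_t))$ and $\omega_{-1}=0$.

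The Sudakov–Fernique inequality gives $\omega(B(\mathcal T_t))\le\Lambda\omega(\mathcal T_t)$. Adding the origin increases the width by at most $\Lambda$. Hence

$$\omega_t\le\Lambda\bigl(\omega(\Gamma)+T\omega_{t-1}+1\bigr),$$

so $\omega_t\le2\Lambda(\omega(\Gamma)+1)$ for all $t$. Let $t\to\infty$ by monotone convergence. The resulting supremum is $\Lambda$-Lipschitz in $g$, and Gaussian concentration for $\pm g$ finishes the proof. ∎

### C.2 Convergence of One Neuron

Write $v=v_i$, $\bar v=\bar v_i$ and $f=f_i$. For $j\ne i$ let $\rho_j=\mu\{S\ni i,j\}/f$, so that $\sum_j\rho_j=s-1$.

**Proposition C.2.** *Assume (H1), $f\ge n^{-C}$, and $\rho:=\max_j\rho_j\le n^{-\varepsilon}d^{-1/2}$ with $0<\varepsilon\le\delta/4$. Take*

$$\mathcal S=\{S\not\ni i\},\qquad P=n^{-\varepsilon}f,\qquad Q=n^{-\varepsilon}f\sqrt d,$$

*and suppose $q=\mathbb P(y\notin\mathcal G_4)\le1/2$. Let $M\ge n^\varepsilon p^{-s}$ and $0<\eta\le1/(fd\log n)$. Then, with probability at least $1-Lq-n^{-\omega(1)}$, feature $i$ is recovered to accuracy $Ln^{-\varepsilon}$, in the time stated in Theorem 3.1(a).*

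Theorem 3.1(a) follows by applying this with a smaller $\varepsilon$. Condition (H3) bounds $\rho$, and Lemma A.1 gives $q\le n^{-c}$.

*Proof.* **Step 1: Good events.** Discard neurons so that $M=\lceil n^\varepsilon p^{-s}\rceil$. Given a typical $v$, each neuron satisfies $\langle v,w_0\rangle\ge(1+\theta)\sqrt s\tau$ with probability $p^{s(1+\theta)^2}n^{o(1)}$. For a small constant $\theta>0$, one of them does so w.o.p. Select the first.

The plane $E=\operatorname{span}(v,w_0)$ is independent of the other features. Let $\Pi$ be the projection onto $E$, and let $\xi=\sum_{j\ne i}\rho_jv_j$. Note that $\sum_j\rho_j^2\le s\rho$. Gaussian concentration gives, w.o.p.,

$$\|v_j\|=(1+o(1))\sqrt d,\qquad|\langle v_j,v_k\rangle|\le L\sqrt d\quad(j\ne k),\tag{C.1}$$

$$\max_{j\ne i}\|\Pi v_j\|\le\log n,\qquad\sum_{j\ne i}\rho_j\|\Pi v_j\|\le2s,\tag{C.2}$$

$$|\xi|_i+|\langle v,\xi\rangle|\le L(d\rho+\sqrt{d\rho})\le Ln^{-\varepsilon}\sqrt d.\tag{C.3}$$

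With probability at least $1-Lq$, we also have $Va\in\mathcal G_4$ for every $a$ in a $(\log n)^{-2}$-net of the unit circle of $E$.

For $j\in[n]$, let $B_j$ and $\Omega_j$ be the objects of Appendix B for the supports containing neither $i$ nor $j$. They do not depend on $v_i$ or $v_j$. Write $B=B_i=\operatorname{grad}F_0$, and note that $\Omega_i\subset\Omega_j$. Lemma B.1 holds for all these families with $\Lambda=Ln^{-\varepsilon}fd$.

Put $T=\log^2n/(fd)$, so that $T\Lambda\le1/2$. Let $\mathbb B(r)$ be the ball of radius $r$, and define

$$\Xi_j=d^{-1/2}\log^3n\cdot\operatorname{conv}\bigl(\{0\}\cup\{v_k:k\ne i,j\}\bigr),$$

$$\Gamma_j=(E\cap\mathbb B(2))+\Xi_j+\mathbb B(d^{-1/2})\quad(j\ne i),\qquad\Gamma_{i,r}=[0,1]w_0+\Xi_i+\mathbb B(r).$$

Here $r$ ranges over the powers of two in $[d^{-1/2},\log n]$. We have $\omega(\Gamma_j)\le L$ and $\omega(\Gamma_{i,r})\le Lr\sqrt d$.

Apply Lemma C.1 with $g=v_j$, conditionally on everything else. For $j=i$, apply it to each of the $M$ initial weights and take a union bound, so that the selection of $w_0$ causes no dependence. W.o.p.,

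$$|\langle v_j,B_j(w)\rangle|\le L\Lambda\quad\text{on admissible sequences for }(\Omega_j,B_j,\Gamma_j),\tag{C.4}$$

$$|\langle\bar v,B(w)\rangle|\le L\Lambda r\quad\text{on admissible sequences for }(\Omega_i,B,\Gamma_{i,r}).\tag{C.5}$$

The rest of the proof is deterministic.

**Step 2: One update.** Call a unit vector $w$ *regular* if $\langle v,w\rangle\ge(1+\theta)\sqrt s\tau$ and $w=a+e$ with $a\in E$ and $|e|_i\le(\log n)^{-2}$. By (C.2), (A.2) and the net, regular points lie in $\Omega_i$.

Fix a regular $w$. Put $\alpha=\langle\bar v,w\rangle\ge d^{-1/2}$, $Y=\langle v,w\rangle/\sqrt s$ and $y=Vw$. For $S\ni i$,

$$|y_S-Y|\le\sum_{j\in S\setminus i}(2\|\Pi v_j\|+1).$$

By (C.2), the right side is at most $L$, and its $\mu$-average over $S\ni i$ is at most $C$. So at least half of this mass has $y_S\ge\max\{\tau+1,Y/2\}$.

Write $\nabla F_1(w)=A\bar v+R$, where

$$A=\frac{\|v\|}{\sqrt s}\sum_{S\ni i}\mu(S)G'(y_S),\qquad R=\sum_{j\ne i}u_jv_j,\qquad u_j=\frac1{\sqrt s}\sum_{S\ni i,j}\mu(S)G'(y_S).$$

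Let $\lambda_0=\langle w,\nabla F_0\rangle$ and $\lambda_1=\langle w,\nabla F_1\rangle$. The preceding bounds and (A.1) give

$$cfd\alpha\le A\le Cfd\alpha,\qquad\lambda_1\ge cfd\alpha^2,\qquad0\le\lambda_0\le L,\qquad0\le u_j\le Cf\rho_j\sqrt d.\tag{C.6}$$

Since $G'$ is $L$-Lipschitz, $R=s^{-1/2}fG'(Y)\xi+\sum_jO(Lf\rho_j)v_j$. Thus (C.1) and (C.3) imply

$$|R|_i+|\langle v,R\rangle|\le L\Lambda.\tag{C.7}$$

For $j\ne i$, the supports omitted from $B_j$ give

$$\|B(w)-B_j(w)\|\le L\sqrt d\,U^2_j(y)\le Ln^{-\varepsilon}f\sqrt d.\tag{C.8}$$

**Step 3: Unrolling the recursion.** Absorb the radial part of the background into the step size $\eta_t=\eta/(1+\eta\lambda_0(w_t))$. Then

$$w_{t+1}=\frac{w_t+\eta_t(A_t\bar v+R_t+B(w_t))}{\zeta_t},$$

where $\zeta_t$ is the norm of the numerator. Taking the inner product of the numerator with $w_t$ shows $\zeta_t\ge1+\eta_t\lambda_1(w_t)$.

Set $\kappa_{k,t}=\eta_k/(\zeta_k\cdots\zeta_{t-1})$, $K_t=\sum_{k<t}\kappa_{k,t}$ and $\vartheta_t=1/(\zeta_0\cdots\zeta_{t-1})$. We obtain

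$$w_t=\vartheta_tw_0+c_t\bar v+e_t,\qquad c_t=\sum_{k<t}\kappa_{k,t}A_k,\qquad e_t=\sum_{k<t}\kappa_{k,t}(R_k+B(w_k)).\tag{C.9}$$

We prove by induction that, for every $t$:

- **(I1)** $K_t\le T$, $|e_t|_i\le Ln^{-\varepsilon}$, and $w_t$ is regular.
- **(I2)** $|R_t+B(w_t)|_i\le L\Lambda$ and $|\langle\bar v,R_t+B(w_t)\rangle|\le A_t/2$.

The factor $L$ in (I2) comes only from Steps 1 and 2, so it does not grow with $t$. Assume both statements at all times $k<t$.

*Proof of (I1).* By (C.6) and (I2),

$$\alpha_{k+1}\ge\frac{\alpha_k(1+c\eta_kfd)}{\zeta_k},\qquad1+c\eta_kfd\,\alpha_k^2\le\zeta_k\le1+\eta_kfd\,(C\alpha_k+o(1)).$$

Since $\eta_kfd=o(1)$, we always have $\alpha_{k+1}\ge\alpha_k/2$. There is also a constant $\alpha_*\in(0,1/2)$ such that $\alpha_{k+1}\ge\alpha_k(1+c\eta_kfd)$ whenever $\alpha_k\le2\alpha_*$. So $\alpha_k$ increases until it reaches $\alpha_*$, and never falls below $\alpha_*$ afterwards. In particular,

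$$\alpha_t\ge\min\{\alpha_0,\alpha_*\},\qquad\max_{k\le t}\alpha_k\le\alpha_t/\alpha_*.\tag{C.10}$$

The step sizes before $\alpha_*$ is reached sum to at most $C\log n/(fd)$. At each later step,

$$K_{k+1}=\frac{K_k+\eta_k}{\zeta_k}\le\max\Bigl\{K_k,\frac1{c\alpha_*^2fd}\Bigr\}.$$

Hence $K_t\le T$ and $|e_t|_i\le TL\Lambda\le Ln^{-\varepsilon}$. With (C.10), this shows that $w_t$ is regular.

*Proof of (I2).* Fix $j\ne i$ and split each summand of $e_k$, for $k\le t$, as

$$R+B=(R-u_jv_j)+(u_jv_j+B-B_j)+B_j.$$

By (C.6), the weighted sum of the first terms lies in $\Xi_j$. By (C.6) and (C.8), the weighted sum of the second terms has norm at most

$$T\bigl(Cf\rho d+Ln^{-\varepsilon}f\sqrt d\bigr)\le d^{-1/2}.$$

Also $\|w_k-e_k\|\le2$. Thus $w_0,\dots,w_t$ is admissible in (C.4). Together with (C.7), (C.8) and $\|B\|\le\Lambda$, this proves the first bound in (I2).

For $k\le t$, the induction hypothesis gives $|\langle\bar v,e_k\rangle|\le c_k/2$. Hence $c_k\le2\alpha_k\le2\alpha_t/\alpha_*$. The sequence is therefore admissible in (C.5) for some $r\le4\alpha_t/\alpha_*$. Using (C.7) and $\alpha_t\ge d^{-1/2}$, we get

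$$|\langle\bar v,R_t+B(w_t)\rangle|\le L\Lambda\alpha_t\le A_t/2.$$

This closes the induction.

**Step 4: Convergence.** By (C.6), $\eta_t\ge1/(\eta^{-1}+L)$. After $L(1+\eta^{-1})/(fd)$ steps, we therefore have $\alpha_t\ge\alpha_*$ and $\vartheta_t\le1/n$. From then on, (C.9) and (C.2) give $|c_t-1|\le Ln^{-\varepsilon}$ and $|w_t-\bar v|_i\le Ln^{-\varepsilon}$.

The function $\frac12\|w\|^2+\eta F(w)$ is 1-strongly convex, and $w_{t+1}$ maximizes its linearization at $w_t$ over the sphere. Hence

$$\eta\bigl(F(w_{t+1})-F(w_t)\bigr)\ge\tfrac12\|w_{t+1}-w_t\|^2.$$

So every limit point $w$ is a regular fixed point.

For a unit vector $e\perp w$, we have $\langle v,e\rangle^2\le Ldn^{-2\varepsilon}$. By (C.1), $\|\sum_j\rho_jv_jv_j^\top\|_F\le L(d\sqrt\rho+\sqrt d)$. Consequently,

$$e^\top\nabla^2F_1e\le Lf\Bigl(\langle v,e\rangle^2+\sum_{j\ne i}\rho_j\langle v_j,e\rangle^2\Bigr)=o(fd).$$

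Since $\lambda_1\ge cfd$ and $\operatorname{Hess}F_0\preceq\Lambda=o(fd)$, the point $w$ is attracting. The whole sequence converges to it. ∎

## D Failure below the Floor

Keep the notation $v,\bar v,f,B,\lambda_0,\lambda_1$, take $\mathcal S=\{S\not\ni i\}$, and put $y^0=V\bar v$. The coordinates $y^0_j$, $j\ne i$, are independent standard Gaussians. We work on the w.o.p. event that (C.1) holds and these coordinates are at most $\log n$ in absolute value. Then $\|\nabla F_1\|\le Cfd$ on the whole sphere.

Suppose $\|w-\bar v\|\le n^{-\varepsilon}$ and $l\ne i$. Let $e_l$ be the unit vector along $v_l-\langle v_l,w\rangle w$. All overlaps $\langle v_j,w\rangle$ with $j\ne i$ are $o(\sqrt d)$. Hence $\langle x_S,e_l\rangle^2\ge d/(2s)$ whenever $S$ contains $l$ but not $i$. Writing $F_{0,l}$ for the part of $F$ from these supports, we have

$$e_l^\top\nabla^2F_{0,l}(w)e_l\ge\frac ds\,\mu\{S:S\ni l,\ S\not\ni i,\ \langle x_S,w\rangle\ge\tau+1\}.\tag{D.1}$$

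### D.1 Proof of Theorem 3.1(b)

Take $\theta=\min\{\varepsilon,\delta\}/8$, $P=n^\theta\psi$ and $Q=n^\theta\sigma$. By Lemma A.1, $y^0\in\mathcal G_4$ with probability $1-n^{-c}$. By (A.2), every unit $w$ with $|w-\bar v|_i\le n^{-\varepsilon}$ then lies in $\Omega$. Lemma B.1 applies with $\Lambda\le Ln^\theta df_\star$.

In each case below, we apply Lemma A.2 to a maximizer in the definition of $\sigma$ or $\psi$. The excluded case $i=j=1$ cannot occur, since it would bound that maximum by $\pi_1\le Cf$.

**Collective noise: $\sigma/\sqrt d\ge n^{-\varepsilon/2}f_\star$.** Let $u$ be as in Appendix B. Since $u_l\ge W_l/\sqrt s$, Lemma A.2 gives $\|u(y^0)\|\ge cn^{-\theta}\sigma$. Given $v$ and $y^0$, the vector $B(\bar v)$ is a centered isotropic Gaussian on $\bar v^\perp$, with variance $\|u(y^0)\|^2$ in each direction. So w.o.p.

$$\|B(\bar v)\|\ge cn^{-\theta-\varepsilon/2}df_\star.$$

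On the other hand,

$$\|B(w)-B(\bar v)\|+\|\operatorname{grad}F_1(w)\|\le Ln^{\theta-\varepsilon}df_\star.$$

Thus $w$ is not a fixed point.

**Capture: $\sigma/\sqrt d<n^{-\varepsilon/2}f_\star$.** Now $f_\star=\psi$, and Lemma A.2 gives an $l$ with $W_l(y^0)\ge n^{-\theta}\psi$. Split $F=F_1+F_{0,l}+(F_0-F_{0,l})$.

We have $\operatorname{Hess}F_1\succeq-Cfd$. By (A.1), $\langle w,\nabla F_{0,l}\rangle\le LP$. Lemma B.1 bounds $\operatorname{Hess}(F_0-F_{0,l})$ from below, simultaneously for all $l$. With (D.1),

$$\operatorname{Hess}F(w)[e_l]\ge\frac dsn^{-\theta}\psi-Ln^\theta\psi-Cfd-Ln^\theta\sqrt d\,\sigma>0.$$

Thus $w$ is not a stable fixed point. ∎

### D.2 Proof of Theorem 3.2(a)

Since $\psi\le\pi_1$, we have $f_\star=\sigma/\sqrt d$. Take $\theta=\varepsilon/8$.

The Jacobian of $U^3$ is symmetric and nonnegative, with row sums at most $C\pi_1$. So $\|U^3(y)\|$ is $C\pi_1$-Lipschitz. Its median is at most $n^\theta\sigma$ by Lemma A.1. Gaussian concentration and a net give, w.o.p. for every unit $w$,

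$$\|U^3(Vw)\|\le n^\theta\sigma+L\sqrt d\,\pi_1\le2n^\theta\sigma.$$

Apply Lemma B.1 with $P=\infty$ and $Q=2n^\theta\sigma$. Now $\Omega$ is the whole sphere, and $\Lambda\le Ln^\theta df_\star$. Since $f\le Cn^{-\varepsilon}f_\star$, the collective noise argument applies to every $w$ with $\|w-\bar v\|\le n^{-\varepsilon}$. ∎

### D.3 Proof of Theorem 3.2(b)

A small Euclidean perturbation can suppress the overlap with any one competing feature. We show that a fixed point cannot suppress them all.

**Step 1: Many competitors.** Put

$$\theta=\varepsilon/8,\qquad x=\tau/\sqrt s+3,\qquad j=\lceil n^{-\theta}p^{1-1/s}/f\rceil.$$

The assumptions and $f\ge1/(Ln)$ give $n^\gamma\le j\le n$, so $\pi_j\ge1/(Lj)$. Let $J=\{l\le j:l\ne i,\ y^0_l\ge x\}$. W.o.p., $|J|\ge n^{-\theta-o(1)}p/f$.

Let $v_l^\perp=v_l-y_l^0\bar v$ and $z=\sum_{l\in J}v_l^\perp$. Given $v$ and $y^0$, the vectors $v_l^\perp$, $l\ne i$, are independent standard Gaussians on $\bar v^\perp$. Dropping the positive diagonal term when $k\in J$, we get w.o.p.

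$$\langle z,v_k\rangle\ge-L\sqrt{d|J|}\quad\text{for all }k.\tag{D.2}$$

By a union bound, w.o.p. every set of $d$ rows of $V$ also has operator norm at most $L\sqrt d$.

**Step 2: The fixed point has little background mass.** Let $w$ be a fixed point with $\|w-\bar v\|\le n^{-\varepsilon}$ and $\hat p=\hat p(w)\le n^\theta p$. Every $S\ni i$ has $\langle x_S,w\rangle\ge c\sqrt d$, so $\lambda_1=\Theta(fd)$.

Put $I=\sum_{S\not\ni i}\mu(S)G'(\langle x_S,w\rangle)$. Inactive data contribute nothing to $I$, and $G'(t)^2\le2tG'(t)$. By Cauchy–Schwarz, $I\le\sqrt{2\hat p\lambda_0}$.

Take the inner product of $\lambda w=\nabla F(w)$ with $\bar v$:

$$(1-n^{-\varepsilon})(\lambda_0+\lambda_1)\le\lambda_1+Cn^{-\varepsilon}fd+LI.$$

It follows that $\lambda_0\le Cn^{-\varepsilon}fd+L\hat p\le Ln^{\theta-\varepsilon}fd$. In particular, $\lambda=\Theta(fd)$.

Expanding the gradient gives $\lambda w=\sum_ku_kv_k$, with $u_k\ge0$ and

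$$\|u\|_1\le C(I+f\sqrt d)\le Ln^{\theta-\varepsilon/2}\sqrt{pfd}.$$

**Step 3: One competitor survives.** By (D.2),

$$\frac{\langle z,w\rangle}{|J|}\ge-\frac{L\sqrt d\,\|u\|_1}{\lambda\sqrt{|J|}}\ge-n^{3\theta/2-\varepsilon/2+o(1)}=-o(1).$$

Therefore some $l\in J$ has $\langle v_l,w\rangle\ge x-1$.

W.o.p., $n^{1+o(1)}p^{1/s}\ge n^{2/3-o(1)}$ indices $k\ne i$ have $y_k^0\ge x$. By the operator norm bound, fewer than $d$ indices have $|\langle v_k,w-\bar v\rangle|\ge1$. Since $\delta<2\gamma\le2/3$, almost all of the former satisfy $\langle v_k,w\rangle\ge x-1$.

Combine $l$ with any $s-1$ of these indices. By (H2), the mass on the right of (D.1) is at least

$$n^{-o(1)}\pi_jp^{1-1/s}\ge n^{\theta-o(1)}f.$$

Hence $\operatorname{Hess}F(w)[e_l]\ge n^{\theta-o(1)}fd-\lambda>0$, and $w$ is unstable. ∎

## E Proofs of the Corollaries

Minimizing a quadratic gives

$$\max_xe^{-x^2/2}\Psi(x)=n^{-\beta},\qquad\max_xe^{-x^2/2}\Psi(x)^2=n^{-2s\beta/(s+1)}.\tag{E.1}$$

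The maxima are attained at $x=\tau/\sqrt s$ and $x=2\sqrt s\tau/(s+1)$, respectively.

**Proof of (3.1) and Corollary 3.3(a).** Up to $n^{o(1)}$, the maxima defining $\psi$ and $\sigma$ are attained at $j=\lceil n/2\rceil$. Thus $\psi=n^{-1+o(1)}\Psi(\sqrt{2\log n})$.

For $\beta\le1$, the second maximizer in (E.1) is below $\sqrt{2\log n}$. Writing $k=je^{-x^2/2}$ gives $\sigma=n^{-1/2+o(1)}p^{s/(s+1)}$. This proves (3.1).

It follows that $f_\star\le n^{-1-c}$ when $\beta>\max\{\beta_c,1/s\}$. For $\beta>1$ this uses that $f_\star$ is nonincreasing in $\beta$. Similarly, $f_\star\ge n^{-1+c}$ when $\beta<\beta_c$. Apply Theorems 3.1(a) and 3.2(a). ∎

**Proof of Corollary 3.3(b).** We use the inequality of Finner (1992). Suppose each $g_S\ge0$ depends only on the independent variables indexed by $S$, and the weights $a_S\ge0$ satisfy $\sum_{S\ni k}a_S\le1$ for every variable $k$. Then $\mathbb E\prod_Sg_S^{a_S}\le\prod_S(\mathbb Eg_S)^{a_S}$.

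Condition on $y_j$ and apply this to the supports $S\ni j$, with $a_S=\sqrt n\,\mu(S)/f_j$ and $g_S=\exp(\mathbf 1\{y_S>\tau-4\})$. By Markov's inequality and the bound $\|y\|_\infty\le\log n$, w.o.p. for all $j$,

$$U_j^4(y)\le Lf_j\bigl(\Psi(y_j+4\sqrt s)+n^{-1/2}\bigr).$$

Except with probability $n^{-1-2\nu}$, we have $\max_jy_j\le(2+\nu)\sqrt{\log n}$. Since $s\beta>2$, a small $\nu$ gives $\|U^4\|_\infty\le n^{-1-c}$.

The variables $\Psi(y_j+4\sqrt s)^2$ are independent and lie in $[0,1]$. Chernoff's bound and (E.1) give, w.o.p.,

$$\|U^4\|^2\le n^{-2+o(1)}\bigl(np^{2s/(s+1)}+1\bigr)\le n^{-2-c}d,$$

where the last step uses $\beta>\beta_c$. Finally, $\rho\le n^{-1/2}\le n^{-c}d^{-1/2}$. So Proposition C.2 applies to every feature with $q\le n^{-1-c}$. A union bound finishes the proof. ∎

**Proof of Corollary 3.4.** Every spectrum has $\pi_j\le1/j$. With $x=\sqrt{2\log(j/k)}$, (E.1) gives

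$$\sqrt k\,\pi_j\Psi(x)\le e^{-x^2/2}\Psi(x)\le n^{-\beta}.$$

Thus $f_\star\le\sigma\le n^{-\beta}$.

For the Zipf spectrum, take $j=\lceil n^{\beta/s}\rceil\ge n^\gamma$. Then $\pi_j\ge n^{-\beta/s-o(1)}$ and $\Psi(\sqrt{2\log j})\ge n^{-\beta(s-1)/s}$. Hence $f_\star\ge\psi\ge n^{-\beta-o(1)}$. ∎
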